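# Tight Regret Bounds for Discounted Thompson Sampling with Beta Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

*Discounted Thompson sampling* (dTS) adapts Beta–Bernoulli Thompson sampling to changing environments by multiplying all success and failure counts by a factor $\gamma$ at every round. It was proposed in 2017, but its regret analysis has remained open, because the counts are not integers and the weights of the observations depend on the algorithm's own choices. We determine its worst-case regret up to universal constants. With $K$ arms, $T$ rounds, variation budget $V\ge2$, and $\tau=1/(1-\gamma)\ge2$, the regret is of order
$$\min\Big\{T,\ T\sqrt{K\log K/\tau}+V\tau\log\tau\Big\}.$$
Optimally tuned dTS therefore exceeds the minimax rate by a factor of order exactly $(\log K\,\log(T/V))^{1/3}$, in the range where its regret is sublinear. We also prove instance-dependent bounds and show that, in a stationary environment, dTS asymptotically pays the Lai–Robbins cost once every $\tau$ rounds. The analysis majorizes the posterior odds by a mixture of likelihood ratios whose drift can be controlled under arbitrary adaptive sampling.

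## 1 Introduction

*Thompson sampling* (TS) [19] plays the arm with the largest posterior sample. For binary rewards and Beta priors, it stores two counters per arm and has asymptotically optimal regret [1, 13]. When the expected rewards change over time, the counters become outdated. The simplest remedy is to shrink them geometrically at every round, which gives the *discounted Thompson sampling* algorithm of Raj and Kalyani [17].

Raj and Kalyani evaluate the algorithm empirically and give no regret bound. Qi, Wang, and Zhu [16] analyze a variant with Gaussian samples and leave the Beta case open. They point out that the Beta–binomial identity, on which the standard analyses rely, is unavailable for non-integer counts. They also note an extra logarithm in their bound relative to sliding windows, which they attribute to the analysis. To our knowledge, no regret bound for dTS with Beta priors has appeared since.

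We answer three questions. (*i*) Does dTS have sublinear regret in changing environments? (*ii*) What is its exact worst-case rate for each discount factor? (*iii*) Do the logarithmic factors come from the analysis or from the algorithm?

**Original Contributions.**

- In Section 5, we bound the time during which dTS underestimates the best arm (Lemma 5.3). The argument allows real-valued counts, adaptive weights, changing means, and arbitrary rewards in $[0,1]$.
- In Section 6.1, we prove an instance-dependent bound with the Kullback–Leibler constant (Theorem 6.1) and a gap-free bound for arbitrary non-stationarity (Theorem 6.3).
- In Section 6.2, we prove matching lower bounds for dTS (Theorems 6.4–6.6) and derive its exact rates (Corollary 6.7). In particular, with fixed gaps and a fixed number (at least two) of changes, dTS is worse than sliding-window UCB by a factor $\Omega(\sqrt{\log T})$, however it is tuned.

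Appendix A contains the proofs, and Appendix B three auxiliary lemmas.

## 2 Related Literature

**Stationary TS.** Kaufmann et al. [13] and Agrawal and Goyal [1] show that Beta TS attains the constant of Lai and Robbins [15]. The latter also prove that Gaussian TS has worst-case regret of order $\sqrt{KT\log K}$. Jin et al. [12] obtain upper bounds without a $\log T$ factor for further reward families. Our proofs use the regret decomposition of [1].

**Non-Stationary Bandits.** With $\Upsilon$ changes and fixed gaps, Garivier and Moulines [7] prove regret $O(\sqrt{\Upsilon T}\log T)$ for discounted UCB and $O(\sqrt{\Upsilon T\log T})$ for sliding-window UCB. Under a variation budget $V$, the minimax rate is $(KV)^{1/3}T^{2/3}$ [4, 21]. Wei and Srivastava [21] attain it with restarts and with windows, while their bound for discounted UCB loses a factor $\log T$. Methods that test for changes can adapt to an unknown $\Upsilon$ [3].

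**TS with Forgetting.** Gupta et al. [9] cap the Beta counts of the played arm. Sliding-window TS, whose counts remain integers, is studied in [5, 6, 20]. The closest result to ours is the $\widetilde O(\sqrt{\Upsilon T})$ gap-dependent bound of [16] for discounted Gaussian sampling. Recently, Gulati et al. [8] used discounted Beta counts as the short-memory component of a hybrid sampler that also keeps the full-history posterior.

## 3 Problem Formulation

There are $K\ge2$ arms and $T$ rounds. An *instance* $\nu$, fixed in advance, assigns to each arm $i$ and round $t$ a distribution on $[0,1]$ with mean $\mu_{i,t}$. At round $t$, the learner pulls an arm $I_t$ and observes an independent draw $X_t$ from the corresponding distribution. We write $\mathcal F_t$ for the history up to round $t$. Our upper bounds hold for all instances, and our lower bounds use only Bernoulli instances.

**Non-Stationarity.** The *variation* and the *number of changes* of an instance are
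$$V(\nu)=\sum_{t<T}\max_i|\mu_{i,t+1}-\mu_{i,t}|,\qquad \Upsilon(\nu)=\#\{t<T:\mu_{\cdot,t+1}\ne\mu_{\cdot,t}\}.$$
Note that $V(\nu)\le\Upsilon(\nu)$.

**Regret.** The *gap* of arm $i$ at round $t$ is $\max_j\mu_{j,t}-\mu_{i,t}$, and the dynamic regret is
$$R_\nu(T)=\sum_{t=1}^T\mathbb E\Big[\max_j\mu_{j,t}-\mu_{I_t,t}\Big].$$
We let $n_i(J)$ be the number of pulls of arm $i$ in an interval of rounds $J$.

**Notation.** The Bernoulli KL divergence is $d(x,y)$. It satisfies
$$2(x-y)^2\le d(x,y)\le\frac{(x-y)^2}{y(1-y)}.$$
The letters $c,C$ denote positive universal constants that may change between occurrences, and $f\asymp g$ means $cg\le f\le Cg$.

## 4 Algorithm

We study dTS [17] with uniform priors and discount factor $\gamma=1-1/\tau$, for a real $\tau\ge2$.

> **Algorithm 1** (dTS). Set $S_{i,1}=F_{i,1}=0$ for every arm. For $t=1,\dots,T$:
>
> 1. Draw $\theta_{i,t}\sim\mathrm{Beta}(S_{i,t}+1,F_{i,t}+1)$ independently for every arm.
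> 2. Pull $I_t=\arg\max_i\theta_{i,t}$ and observe $X_t$.
> 3. For every arm, set $S_{i,t+1}=\gamma S_{i,t}+X_t\mathbb 1\{I_t=i\}$ and $F_{i,t+1}=\gamma F_{i,t}+(1-X_t)\mathbb 1\{I_t=i\}$.

The *weight* of arm $i$ is $N_{i,t}=S_{i,t}+F_{i,t}$. The weights satisfy $\sum_iN_{i,t}\le\min\{\tau,t-1\}$.

**Memory.** Let $W=\lceil2\tau\log\tau\rceil$, so that $\tau\le W\le3\tau\log\tau$. Observations more than $W$ rounds old have total weight at most $\tau\gamma^W\le1/\tau$. For an interval $J=\{t_1,\dots,t_2\}$, define
$$J^+=\{\max(1,t_1-W),\dots,t_2\},\qquad \rho_J=1+\frac{|J|}{\tau},\qquad h_J=\frac{|J|}{\rho_J}.$$
Thus $J^+$ consists of $J$ and the past that still matters. The *effective length* $h_J$ lies between $\frac12\min\{\tau,|J|\}$ and $\min\{\tau,|J|\}$.

## 5 Challenges and Technical Tools

Fix a good arm $j$ and a threshold $y\in(0,1)$ below its mean. The *odds of underestimation* are
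$$o_t=\frac{\mathbb P(\theta_{j,t}\le y\mid\mathcal F_{t-1})}{\mathbb P(\theta_{j,t}>y\mid\mathcal F_{t-1})}.$$
Arm $j$ is pulled whenever its sample is the only one above $y$. As in [1], conditional independence of the samples gives
$$\mathbb P\big(\max_i\theta_{i,t}\le y\mid\mathcal F_{t-1}\big)\le o_t\,\mathbb P(I_t=j\mid\mathcal F_{t-1}).\tag{1}$$
The main task is therefore to bound $\sum_t\mathbb E[o_t\mathbb 1\{I_t=j\}]$.

Without discounting, one indexes this sum by the number of pulls and computes binomial expectations. For unequal means, Fiandri et al. [6] show that $1+o_t$ is log-convex in the integer success count, so that Hoeffding's comparison theorem [10] makes identically distributed rewards the worst case. Both arguments concern a fixed number of equally weighted samples. In dTS, the weights depend on the pull times, which depend on earlier rewards. Conditioning on the weights therefore changes the law of the rewards.

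We also use convexity to reduce to the worst reward distribution, but we apply it to a majorant of the odds, one pull at a time.

**Lemma 5.1 (Convex Majorant of the Odds).** *Let $S,F\ge0$ be real, $\theta\sim\mathrm{Beta}(S+1,F+1)$, and $y,\delta>0$ with $y+2\delta<1$. Then*
$$\frac{\mathbb P(\theta\le y)}{\mathbb P(\theta>y)}\le\frac1\delta\sum_{\eta\in\{y+\delta,\,y+2\delta\}}\int_0^y\Big(\frac u\eta\Big)^S\Big(\frac{1-u}{1-\eta}\Big)^F\,\mathrm du.$$

Restricting a posterior normalizer to a small interval is a standard device (see, e.g., [14]), and the right-hand side is a mixture of likelihood ratios in the sense of Robbins [18]. Each component is the exponential of a linear function of $(S,F)$. The next lemma controls such functions along the trajectory.

**Lemma 5.2 (Discounted Occupation Bound).** *Fix an arm $i$, an interval $J$, reals $\alpha,\beta\le\tau$, and $\kappa\in[0,1]$. Suppose that $\mu_{i,s}e^\alpha+(1-\mu_{i,s})e^\beta\le1-\kappa$ for all $s\in J^+$. Then $\Lambda_t=\exp(\alpha S_{i,t}+\beta F_{i,t})$ satisfies*
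$$\max_{t\in J}\mathbb E[\Lambda_t]\le e,\qquad \kappa\sum_{t\in J}\mathbb E\big[\Lambda_t\mathbb 1\{I_t=i\}\big]\le e\rho_J .$$

The reason is that a pull removes a fraction $\kappa$ of $\Lambda_t$ in expectation, while discounting maps $\Lambda_t$ to $\Lambda_t^\gamma\le\Lambda_t+1/\tau$. The lemma holds for any rule for selecting arms. It yields bounds on both kinds of estimation error.

**Lemma 5.3 (Underestimation).** *Suppose that some arm $j$ has $\mu_{j,s}\ge b$ for all $s\in J^+$. For every $\delta\in(0,1/3)$,*
$$\frac1{|J|}\sum_{t\in J}\mathbb P\big(\max_i\theta_{i,t}\le b-3\delta\big)\le\min\Big\{\frac{2\log(1/\delta)}{h_J\delta^2},\ \frac{48}{(h_J\delta^2)^{2/3}}\Big\}.$$

The second bound depends on $\delta$ only through $h_J\delta^2$, which keeps $\log\tau$ out of the first term of our gap-free result. Its proof uses a scale-dependent truncation, as do the stationary analyses in [2, 12].

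**Lemma 5.4 (Overestimation).** *Suppose that $\mu_{i,s}\le a$ for all $s\in J^+$. For $a<x<y<1$ and $L\ge0$,*
$$\sum_{t\in J}\mathbb P(I_t=i,\ \theta_{i,t}>y)\le\rho_J\Big(L+\frac5{(x-a)^2}\Big)+|J|\,\frac yx\,e^{-Ld(x,y)}.\tag2$$
*In particular, for every $\delta>0$,*
$$\frac1{|J|}\sum_{t\in J}\mathbb P(I_t=i,\ \theta_{i,t}>a+2\delta)\le\frac{8\log(e+h_J\delta^2)}{h_J\delta^2}.\tag3$$

## 6 Regret Analysis

### 6.1 Regret Upper Bounds

The first result applies whenever one arm stays above another. The means may otherwise move freely.

**Theorem 6.1 (Instance-Dependent Bound).** *Suppose that $\mu_{i,s}\le a<b\le\mu_{j,s}$ for all $s\in J^+$. For every $0<\delta\le(b-a)/5$,*
$$\mathbb E[n_i(J)]\le\Big(1+\frac{|J|}\tau\Big)\bigg(\frac{\log\tau}{d(a+\delta,\,b-3\delta)}+\frac{6\log(1/\delta)}{\delta^2}\bigg).$$
*In particular, $\mathbb E[n_i(J)]\le C\rho_J\log\tau/(b-a)^2$.*

**Corollary 6.2 (Abrupt Changes).** *If every positive gap is at least $\Delta$, then*
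$$R_\nu(T)\le\frac{CK(1+T/\tau)\log\tau}{\Delta}+3\,\Upsilon(\nu)\,\tau\log\tau.$$

The next result needs no assumption on the gaps or on the form of the changes.

**Theorem 6.3 (Gap-Free Bound).** *For every instance,*
$$R_\nu(T)\le\underbrace{CT\sqrt{\frac{K\log K}{\min\{\tau,T\}}}}_{(i)}+\underbrace{12\,V(\nu)\,\tau\log\tau}_{(ii)}.$$

Term (*i*) is the *cost of forgetting*. It equals the regret of solving a new stationary problem every $\tau$ rounds. Term (*ii*) is the *cost of adaptation*. Its logarithm has a concrete cause: an abandoned arm may carry outdated weight of order $\tau$, and this weight needs order $\tau\log\tau$ rounds to decay enough for the arm to be tried again.

### 6.2 Lower Bounds and Explicit Rates

Both terms of Theorem 6.3 are necessary for dTS.

**Theorem 6.4 (Cost of Forgetting).** *For all $K,\tau,T$, there is a stationary Bernoulli instance with*
$$R_\nu(T)\ge cT\min\bigg\{1,\sqrt{\frac{K\log K}{\min\{\tau,T\}}}\bigg\}.$$

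**Theorem 6.5 (Cost of Adaptation).** *There is a universal constant $C_0$ such that the following holds whenever $\min\{\tau,T\}\ge C_0K\log K$. For every integer $m\ge1$, some Bernoulli instance with $\Upsilon(\nu)\le3m-1$ and all positive gaps at least $1/10$ has*
$$R_\nu(T)\ge c\min\{T,\ m\tau\log\tau\}.$$

The leading constant of Theorem 6.1 is also exact.

**Theorem 6.6 (Exact Stationary Constant).** *Fix a stationary Bernoulli instance with best mean $\mu^*<1$, and an arm $i$ with mean $\mu_i<\mu^*$. As $\tau\to\infty$ and $T/\tau\to\infty$,*
$$\mathbb E[n_i(\{1,\dots,T\})]=(1+o(1))\,\frac T\tau\cdot\frac{\log\tau}{d(\mu_i,\mu^*)}.$$

Together, these results determine the worst-case regret of the algorithm.

**Corollary 6.7 (Exact Rates of dTS).**

*(a) For all $K,\tau,V\ge2$ and $T\ge1$,*
$$\sup_{V(\nu)\le V}R_\nu(T)\ \asymp\ \sup_{\Upsilon(\nu)\le V}R_\nu(T)\ \asymp\ \min\Big\{T,\ T\sqrt{\frac{K\log K}\tau}+V\tau\log\tau\Big\}.$$

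*(b) Let $V\ge2$, $r=T/V\ge3$, and $K\log K\le r/\log r$. Then*
$$\inf_{\tau\ge2}\ \sup_{V(\nu)\le V}R_\nu(T)\asymp(KV)^{1/3}T^{2/3}\,(\log K\,\log r)^{1/3},$$
*and this order is attained at $\tau=(K\log K)^{1/3}(r/\log r)^{2/3}$.*

*(c) Fix $K$ and $\Delta\in(0,1/10]$. Consider the instances with at most $\Upsilon$ changes, where $\Upsilon\ge2$, and all positive gaps at least $\Delta$. For $T/\Upsilon$ large enough, and with constants depending on $K$ and $\Delta$,*
$$\inf_{\tau\ge2}\ \sup_\nu R_\nu(T)=\Theta\big(\sqrt{\Upsilon T}\,\log(T/\Upsilon)\big).$$

Part (b) has a smaller logarithmic factor than the guarantee of [21] for discounted UCB. Part (c) shows that dTS cannot match the $O(\sqrt{\Upsilon T\log T})$ guarantee of sliding-window UCB [7]. Part (a) shows that the gap assumption in (c) is essential. Without it, the worst-case regret is $\Omega(T^{2/3})$ for every $\tau$, even with only two changes.

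## 7 Conclusions

We determined the worst-case regret of discounted Thompson sampling with uniform Beta priors, including its logarithmic factors, and its exact asymptotic exploration rate in stationary environments. The algorithm is nearly minimax optimal under a variation budget, and the remaining loss is a property of the algorithm. The optimal discount factor depends on the budget, and we have not addressed choosing it online. The universal constants are not optimized, and those in the lower bounds are very conservative.

## Appendix A. Proofs and Derivations

When the interval $J$ is clear, we write $\rho$ and $h$ for $\rho_J$ and $h_J$.

### A.1 Proofs of Section 5

**Proof of Lemma 5.1.** Let $\ell(u)=u^S(1-u)^F$. The odds equal $\int_0^y\ell\,\big/\int_y^1\ell$. Since $\ell$ is log-concave, its minimum on $[y+\delta,y+2\delta]$ is attained at an endpoint. Hence
$$\int_y^1\ell\ge\delta\min\{\ell(y+\delta),\ell(y+2\delta)\}.$$
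Bounding the reciprocal of the minimum by the sum of the two reciprocals gives the claim. ∎

**Proof of Lemma 5.2.** Let $s_0=\min J^+$. Define $\Lambda'_t$ like $\Lambda_t$, but using only the observations from round $s_0$ onward. Then $\Lambda'_{s_0}=1$ and
$$\Lambda'_{t+1}=(\Lambda'_t)^\gamma\exp\big(\mathbb 1\{I_t=i\}(\alpha X_t+\beta(1-X_t))\big).$$
By convexity, $e^{\alpha X+\beta(1-X)}\le Xe^\alpha+(1-X)e^\beta$ for $X\in[0,1]$. By concavity, $z^\gamma\le\gamma z+1/\tau$ for $z\ge0$. Thus, for $t\in J^+$,
$$\mathbb E[\Lambda'_{t+1}\mid\mathcal F_{t-1},I_t]\le(\gamma\Lambda'_t+1/\tau)\big(1-\kappa\mathbb 1\{I_t=i\}\big).\tag4$$
Dropping the last factor gives $\mathbb E\Lambda'_t\le1$ by induction. Equation (4) also gives
$$\kappa\,\mathbb E[\Lambda'_t\mathbb 1\{I_t=i\}]\le\mathbb E\Lambda'_t-\mathbb E\Lambda'_{t+1}+1/\tau .$$
The sum of the right-hand side over $t\in J$ is at most $1+|J|/\tau$.

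Finally, at any $t\in J$, the omitted observations have total weight at most $1/\tau$. Since $\alpha,\beta\le\tau$, we have $\Lambda_t\le e\Lambda'_t$, and both claims follow. ∎

**Proof of Lemma 5.3.** Put $y=b-3\delta$ and $U=\sum_{t\in J}\mathbb P(\max_i\theta_{i,t}\le y)$. If $y\le0$, then $U=0$. If $\delta<e^{-\tau}$, then $h\delta^2<1$ and both claimed bounds exceed one. We may therefore assume $y>0$ and $\delta\ge e^{-\tau}$.

For $\eta\in\{y+\delta,y+2\delta\}$ and $0\le w<\eta$, let $u=\eta-w$ and
$$\Lambda^\eta_t(w)=\Big(\frac u\eta\Big)^{S_{j,t}}\Big(\frac{1-u}{1-\eta}\Big)^{F_{j,t}}.$$
By Lemma 5.1,
$$o_t\le\frac1\delta\sum_\eta\int_\delta^\eta\Lambda_t^\eta(w)\,\mathrm dw.\tag5$$
Each $\Lambda^\eta_t(w)$ has the form required by Lemma 5.2. Indeed, $\alpha\le0$, and $\beta\le\log(1/\delta)\le\tau$ because $1-\eta\ge\delta$.

*First bound.* For $\mu\ge b\ge\eta+\delta$,
$$\mu\frac u\eta+(1-\mu)\frac{1-u}{1-\eta}=1-\frac{w(\mu-\eta)}{\eta(1-\eta)}\le1-4\delta w .$$
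Lemma 5.2 therefore applies with $\kappa=4\delta w$. By (1) and (5),
$$U\le\frac2\delta\int_\delta^1\frac{e\rho}{4\delta w}\,\mathrm dw\le\frac{2\rho\log(1/\delta)}{\delta^2}.$$

*Second bound.* We may assume $h\delta^2\ge1$. Let $M=(h\delta^2)^{4/3}$. Let $\mathcal B_t\in\mathcal F_{t-1}$ be the event that $\Lambda_t^\eta(2^k\delta)\ge(2^kM)^{1/2}$ for one of the two values of $\eta$ and some integer $k\ge0$ with $2^k\delta<\eta$. By Lemma 5.2 and Markov's inequality,
$$\mathbb P(\mathcal B_t)\le2e\sum_{k\ge0}(2^kM)^{-1/2}\le19M^{-1/2}.$$

The function $w\mapsto\log\Lambda_t^\eta(w)$ is concave and vanishes at zero. Outside $\mathcal B_t$, for $2^k\delta\le w<2^{k+1}\delta$, it follows that
$$\log\Lambda^\eta_t(w)\le\frac w{2^k\delta}\log\Lambda_t^\eta(2^k\delta)\le\log(2^kM)\le\log(Mw/\delta).$$
Consequently, outside $\mathcal B_t$,
$$\Lambda_t^\eta(w)\le(Mw/\delta)^{1/4}\,\Lambda_t^\eta(w)^{3/4}\qquad\text{for all }w\in[\delta,\eta).$$

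We now apply Lemma 5.2 to $\Lambda_t^\eta(w)^{3/4}$. Its one-step factor $\mu e^\alpha+(1-\mu)e^\beta$ decreases in $\mu$, so it is at most its value at $\mu=\eta$, which is
$$u^{3/4}\eta^{1/4}+(1-u)^{3/4}(1-\eta)^{1/4}\le\Big(\sqrt{u\eta}+\sqrt{(1-u)(1-\eta)}\Big)^{1/2}\le(1-w^2)^{1/4}\le1-\frac{w^2}4 .$$
The first inequality is Cauchy–Schwarz. The second is the standard bound on the Hellinger affinity of two distributions at total variation distance $w$. Hence we may take $\kappa=w^2/4$. Using (1) and (5) outside $\mathcal B_t$,
$$U\le\frac{19|J|}{M^{1/2}}+\frac2\delta\int_\delta^\infty\Big(\frac{Mw}\delta\Big)^{1/4}\frac{4e\rho}{w^2}\,\mathrm dw\le\frac{19|J|}{M^{1/2}}+\frac{29M^{1/4}\rho}{\delta^2}=\frac{48|J|}{(h\delta^2)^{2/3}}.\qquad∎$$

**Proof of Lemma 5.4.** Following [1], we split the rounds with $I_t=i$ and $\theta_{i,t}>y$ into three groups.

*Rounds with $N_{i,t}\le L$.* By Lemma B.1, there are at most $(L+1)\rho$ of them.

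*Rounds with $S_{i,t}>xN_{i,t}$.* Let $\lambda=4(x-a)$ and $\Lambda_t=\exp(\lambda(S_{i,t}-xN_{i,t}))$, which is at least one in these rounds. Here $\alpha=\lambda(1-x)\le1$ and $\beta=-\lambda x<0$. By Hoeffding's lemma [11], the one-step factor is at most
$$e^{\lambda(a-x)+\lambda^2/8}=e^{-2(x-a)^2}\le1-\tfrac45(x-a)^2.$$
Lemma 5.2 bounds the expected number of these rounds by $4\rho/(x-a)^2$.

*Remaining rounds.* When $N_{i,t}>L$ and $S_{i,t}\le xN_{i,t}$, Lemma B.3(a) gives $\mathbb P(\theta_{i,t}>y\mid\mathcal F_{t-1})\le(y/x)e^{-Ld(x,y)}$.

Adding the three contributions proves (2).

Inequality (3) is trivial if $a+2\delta\ge1$. Otherwise, take $x=a+\delta$, $y=a+2\delta$, and $L=\log(e+h\delta^2)/(2\delta^2)$. Then $y/x\le2$ and $d(x,y)\ge2\delta^2$, so the right-hand side of (2) is at most $(\rho/\delta^2)\big(\tfrac12\log(e+h\delta^2)+7\big)$. ∎

### A.2 Proofs of Section 6.1

**Proof of Theorem 6.1.** Let $x=a+\delta$ and $y=b-3\delta>x$. Whenever arm $i$ is pulled, either $\theta_{i,t}>y$ or all samples are at most $y$. Apply (2) with $L=\log\tau/d(x,y)$ to the first case and Lemma 5.3 to the second. Since $y/x\le1/\delta$,
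$$\mathbb E[n_i(J)]\le\rho\Big(\frac{\log\tau}{d(x,y)}+\frac5{\delta^2}+\frac1\delta+\frac{2\log(1/\delta)}{\delta^2}\Big).$$
The first claim follows from $\delta\le1/5$.

For the second claim, take $\delta=(b-a)/5$ if $b-a\ge\tau^{-1/2}$. Otherwise, use $n_i(J)\le\rho\tau\le\rho/(b-a)^2$. ∎

**Proof of Corollary 6.2.** Remove the first $W$ rounds of every stationary segment except the first one. The removed rounds cost at most $\Upsilon(\nu)W$.

For each nonempty remaining interval $J$, the means are constant on $J^+$. By Theorem 6.1, the regret on $J$ is at most $CK\rho_J\log\tau/\Delta$. Every such interval after the first is preceded by $W\ge\tau$ removed rounds, so $\sum_J\rho_J\le1+T/\tau$. ∎

**Proof of Theorem 6.3.** Partition the rounds into blocks of length $W$, the last possibly shorter. For a block $J$, let $v_J$ be the variation within $J^+$, and set
$$a_i=\max_{s\in J^+}\mu_{i,s},\qquad b=\max_j\min_{s\in J^+}\mu_{j,s}.$$
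For $t\in J$,
$$\max_j\mu_{j,t}-\mu_{I_t,t}\le2v_J+b-a_{I_t}\le2v_J+\underbrace{(b-\theta_{I_t,t})_+}_{\text{(A)}}+\underbrace{(\theta_{I_t,t}-a_{I_t})_+}_{\text{(B)}}.$$

*Term (A).* Since $\theta_{I_t,t}=\max_i\theta_{i,t}$, we can integrate the second bound of Lemma 5.3 over $\delta$. With $s=\delta\sqrt h$,
$$\sum_{t\in J}\mathbb E[\text{(A)}]\le\frac{3|J|}{\sqrt h}\int_0^\infty\min\{1,48s^{-4/3}\}\,\mathrm ds\le\frac{C|J|}{\sqrt h}.$$

*Term (B).* Summing (3) over the arms and integrating,
$$\sum_{t\in J}\mathbb E[\text{(B)}]\le\frac{2|J|}{\sqrt h}\int_0^\infty\min\Big\{1,\frac{8K\log(e+s^2)}{s^2}\Big\}\,\mathrm ds.$$
Split the integral at $s_0=\sqrt{K\log K}$ and integrate the tail by parts. The integral is at most $s_0+8K(\log(e+s_0^2)+2)/s_0\le C\sqrt{K\log K}$.

*Summing over blocks.* There are at most $1+T/\tau$ blocks, so $\sum_J\rho_J\le1+2T/\tau$. By Cauchy–Schwarz,
$$\sum_J\frac{|J|}{\sqrt{h_J}}=\sum_J\sqrt{|J|\rho_J}\le\sqrt{T(1+2T/\tau)}\le\frac{\sqrt3\,T}{\sqrt{\min\{\tau,T\}}}.$$
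Each pair of consecutive rounds lies in at most two sets $J^+$. Hence $\sum_J2v_J|J|\le4WV(\nu)\le12V(\nu)\tau\log\tau$. ∎

### A.3 Proofs of Section 6.2

Throughout this subsection, $H=\min\{\tau,T\}$. For a threshold $y$, let
$$q_t=\mathbb P(\max_j\theta_{j,t}\le y\mid\mathcal F_{t-1}),\qquad p_{i,t}=\mathbb P(\theta_{i,t}>y\mid\mathcal F_{t-1}).$$
Conditional independence gives
$$\mathbb P(I_t=i\mid\mathcal F_{t-1})\ge p_{i,t}\,q_t.\tag6$$

A sample from an arm of weight $N$ lies stochastically between $\mathrm{Beta}(1,N+1)$ and $\mathrm{Beta}(N+1,1)$. It therefore falls on each side of $1/2$ with probability at least $2^{-N-1}$. Hence, in every instance,
$$\mathbb P(I_t\ne1)\ge\mathbb P(\theta_{1,t}\le\tfrac12<\theta_{2,t})\ge4^{-H-1}.\tag7$$

**Proof of Theorem 6.4.** As in the Gaussian lower bound of [1], the factor $\log K$ comes from the maximum of many suboptimal samples. Let
$$w_0=1+\frac{4H}K,\qquad\Delta=\min\bigg\{\frac18,\sqrt{\frac{\log K}{120w_0}}\bigg\}\ge c\min\bigg\{1,\sqrt{\frac{K\log K}H}\bigg\}.$$
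Arm 1 has mean $\frac12+\Delta$, and all other arms have mean $\frac12$. Let $n$ be the expected number of suboptimal pulls. It suffices to show that $n\ge cT$.

Take $J=\{1,\dots,T\}$, so that $h\ge H/2$. Let $\delta=A/\sqrt H$, where the universal constant $A$ is large enough to make the right-hand side of (3) at most $1/4$. If $H<(16A)^2$, then (7) finishes the proof. Otherwise, $y=\frac12+\Delta+2\delta\le\frac34$. We may also assume $n<T/4$. Applying (3) to arm 1 then gives
$$\sum_t\mathbb E[q_t]\ge T-n-T/4\ge T/2.\tag8$$

*Step 1: a lower bound on $p_{i,t}$.* Fix $i\ne1$ and $t$, and drop these indices. Let $z=(N/2-S)_+/\sqrt N$ and $x=\min\{S/N,\frac12\}$, with $z=0$ and $x=\frac12$ if $N=0$.

Apply Lemma B.3(b) with $\varepsilon=1/(8\sqrt{N+1})$. Since $\frac12\le y+\varepsilon\le\frac78$,
$$Nd(x,y+\varepsilon)\le10N(y+\varepsilon-x)^2\le30\big(z^2+N(y-\tfrac12)^2+\tfrac1{64}\big).$$
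Moreover, $N(y-\frac12)^2\le2N\Delta^2+8A^2$ because $N\le H$. Therefore,
$$p\ge c\exp(-30z^2-60N\Delta^2).\tag9$$

*Step 2: many arms have small weight and small $z$.* Call a suboptimal arm *light* if $N+1\le w_0$. The total weight is at most $H$, so at least $(K-1)/2$ arms are light. Call a light arm *unlucky* if
$$z^2>B+\frac1{60}\log\frac{w_0}{N+1},$$
where $B\ge1$ is a constant to be chosen. An unlucky arm has $N>4$, because $z^2\le N/4$.

Let $w_k=2^{-k}w_0$ and $b_k=B+(k-1)/100$ for $k\ge0$. If an unlucky arm has $N\in(w_k/2,w_k]$, then $N+1\le2w_k$, so $z^2>b_k$ and $S/N\le\frac12-\sqrt{b_k/w_k}$. By Lemma B.2, this has probability at most $e^{1-b_k}$. Choose $B$ so that $\sum_ke^{1-b_k}\le1/16$.

Let $\mathcal G_t$ be the event that at most $(K-1)/4$ arms are unlucky. Markov's inequality gives $\mathbb P(\mathcal G_t)\ge3/4$. On $\mathcal G_t$, at least $(K-1)/4\ge K/8$ arms are light and not unlucky. For each of them, (9) and the choice of $\Delta$ give
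$$p_{i,t}\ge c\sqrt{\frac{N_{i,t}+1}{Kw_0}}.$$

*Step 3: counting pulls.* By (8), $\sum_t\mathbb E[q_t\mathbb 1_{\mathcal G_t}]\ge T/4$. Combining this with (6) and Step 2,
$$\mathbb E\sum_{i\ne1}\sum_t\frac{\mathbb 1\{I_t=i\}}{\sqrt{N_{i,t}+1}}\ge cT\sqrt{K/w_0}.$$
By Lemma B.1, Cauchy–Schwarz, and Jensen's inequality, the left-hand side is at most $2\sqrt{K\rho n}$. Since $\rho\le2T/H$ and $w_0\le3H$, we obtain $n\ge cT^2/(\rho w_0)\ge cT$. ∎

**Proof of Theorem 6.5.** Let
$$g=\lfloor\min\{\tau,T/100\}\rfloor,\qquad L=\lfloor\min\{T/2,\ \tfrac18\tau\log\tau\}\rfloor.$$
By taking $C_0$ large, we can make $g$ and $\tau$ larger than any given constant, and $K\log g/g$ smaller than any given constant.

*The instance.* A *cycle* consists of three phases, with the following Bernoulli means.

| Phase | Length | Arm 1 | Arm 2 | Other arms |
|---|---|---|---|---|
| I | $g$ | $0.5$ | $0.4$ | $0$ |
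| II | $40g$ | $0$ | $0.9$ | $0$ |
| III | $L$ | $1$ | $0.9$ | $0$ |

The first cycle starts at round 1. Consecutive cycles are separated by $W$ rounds with the means of Phase I, and the means stay constant after the last cycle. We use the largest number $m'\le m$ of cycles that fit. The instance has at most $3m-1$ changes, and its positive gaps are at least $1/10$.

We have $m'\ge1$, because $41g+L\le T$. Also, either $L=\lfloor T/2\rfloor$, or both $L\ge c\tau\log\tau$ and $41g+L+W\le CL$. In both cases,
$$m'L\ge c\min\{T,m\tau\log\tau\}.$$
It thus suffices to show that, in each cycle, with probability at least $0.7$, arm 1 is never pulled during Phase III.

We use two facts about the parameters.

1. The total weight at the first round $t_0$ of Phase II is at most $2g$. This is clear in the first cycle. A later cycle exists only if $T\ge W\ge100\tau$, and then $g=\lfloor\tau\rfloor$.
2. We have $\gamma^{41g}\ge c$, $\gamma^L\ge cg^{-1/2}$, and $L\le Cg^2$. To see this, use $\gamma\ge e^{-2/\tau}$. If $T\ge100\tau$, then $g=\lfloor\tau\rfloor$ and $\gamma^L\ge\tau^{-1/4}$. Otherwise, $L\le50\tau$ and $L\le100g$.

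*Phase I: arm 1 gains weight.* Apply Lemma 5.3 to arm 1 with $b=0.5$, and (3) to the other arms with $a=0.4$, both with $\delta=1/50$. The two thresholds coincide, and $\rho\le2$. Hence the expected number of pulls of arms other than 1 is at most $CK\log g\le g/20$. With probability at least $0.9$, arm 1 is pulled at least $g/2$ times.

*Phase II: arm 2 takes over.* Let $J$ be this phase, so that $\rho\le41$. On $J^+$, arm 2 has mean at least $0.4$, and arms $3,\dots,K$ have mean zero. We classify rounds using the threshold $0.37$.

- By Lemma 5.3, the expected number of rounds with all samples at most $0.37$ is at most $C$.
- By (3), the expected number of pulls of arms $3,\dots,K$ with a sample above $0.37$ is at most $CK\log g$.
- Once arm 1 has been pulled $4g$ times in this phase, $F_{1,t}\ge4g\gamma^{t-t_0}$, while $S_{1,t}\le2g\gamma^{t-t_0}$. Thus $S_{1,t}\le N_{1,t}/3$ and $N_{1,t}\ge cg$. By Lemma B.3(a), its sample exceeds $0.37$ with conditional probability at most $2e^{-cg}$.

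Apart from the first $4g$ pulls of arm 1, the expected number of rounds with $I_t\ne2$ is therefore at most $CK\log g+80ge^{-cg}\le g/10$. With probability at least $0.9$, arm 2 is pulled at least $35g$ times.

*Phase III: arm 1 is not pulled.* Let $\mathcal E$ be the intersection of the two events above, so that $\mathbb P(\mathcal E)\ge0.8$. Let $S'_t$ and $N'_t$ be the counts of arm 2 restricted to the rounds from $t_0$ onward. On $\mathcal E$, at every round $t$ of Phase III,
$$N_{1,t}\ge c\sqrt g,\qquad N'_t\ge35g\gamma^{t-t_0}\ge c\sqrt g,\qquad N'_t\ge\tfrac{35}{37}N_{2,t}.$$
By Lemma B.2 and a union bound, the following hold on $\mathcal E$, except with probability $CLe^{-c\sqrt g}$:

- At the start of Phase III, $S_{1,t}\le0.6N_{1,t}$. Here we use that the mean of arm 1 was at most $0.5$ during the preceding $W$ rounds.
- Throughout Phase III, $S'_t\ge0.85N'_t$, and hence $S_{2,t}\ge0.8N_{2,t}$.

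The ratio $S_{1,t}/N_{1,t}$ does not change until arm 1 is pulled. Its first pull requires $\theta_{1,t}>0.7$ or $\theta_{2,t}\le0.7$. By Lemma B.3(a), applied to $\theta_{1,t}$ and $1-\theta_{2,t}$, this has conditional probability at most $Ce^{-c\sqrt g}$ in any round where the inequalities above hold.

So the probability that $\mathcal E$ occurs and arm 1 is pulled in Phase III is at most $Cg^2e^{-c\sqrt g}\le0.1$. Each cycle therefore contributes regret at least $0.07L$. ∎

**Proof of Theorem 6.6.** Write $n_i=n_i(\{1,\dots,T\})$. The upper bound follows from Theorem 6.1, by taking the limit and then letting $\delta\to0$.

For the lower bound, fix $\xi\in(0,1)$ and $\delta>0$ with $\mu^*+3\delta<1$. Set
$$x=(\mu_i-\delta)_+,\qquad y=\mu^*+2\delta,\qquad L=\frac{(1-\xi)\log\tau}{d(x,y+\delta)}.$$
Let $\mathcal E_t$ be the event that $N_{i,t}\le L$ and, in addition, $S_{i,t}\ge xN_{i,t}$ or $N_{i,t}\le\sqrt{\log\tau}$.

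For large $\tau$, Lemma B.3(b) gives $p_{i,t}\ge(\delta/2)\tau^{\xi-1}$ on $\mathcal E_t$. (In the case $N_{i,t}\le\sqrt{\log\tau}$, apply it with $0$ in place of $x$.) By (6) and the upper bound,
$$\sum_t\mathbb E[q_t\mathbb 1_{\mathcal E_t}]\le\frac2\delta\,\tau^{1-\xi}\,\mathbb E[n_i]=o(T).$$
Summing (3) over all arms with $a=\mu^*$ gives $\sum_t\mathbb E[1-q_t]=o(T)$. Hence $\sum_t\mathbb P(\mathcal E_t)=o(T)$.

By Lemma B.2, $\mathbb P(S_{i,t}<xN_{i,t},\,N_{i,t}>\sqrt{\log\tau})=o(1)$ uniformly in $t$. It follows that $\sum_t\mathbb P(N_{i,t}\le L)=o(T)$. Each pull contributes at most $\tau$ to $\sum_tN_{i,t}$, so
$$\mathbb E[n_i]\ge\frac1\tau\sum_t\mathbb E[N_{i,t}]\ge(1-o(1))\frac{TL}\tau.$$
Letting $\xi,\delta\to0$ completes the proof. ∎

**Proof of Corollary 6.7.**

*(a)* Since $V(\nu)\le\Upsilon(\nu)$, it suffices to bound the first supremum from above and the second from below. For $\tau\le T$, the upper bound follows from Theorem 6.3 and $R_\nu(T)\le T$. For $\tau>T$, the claimed rate equals $T$ and the upper bound is trivial.

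If $H<C_0K\log K$, Theorem 6.4 gives regret at least $cT$. Otherwise, take the larger of the bounds in Theorems 6.4 and 6.5, with $m=\lfloor(V+1)/3\rfloor\ge V/6$.

*(b)* Let $\tau_*$ be the stated value. The assumptions give $\tau_*\ge2$ and $r^{1/3}\le\tau_*\le r$. At $\tau_*$, both summands in (a) are therefore of order $T(K\log K\,\log r/r)^{1/3}$, which is at most $T$. The first summand decreases in $\tau$ and the second increases, so no other $\tau$ gives a smaller order.

*(c)* Let $r=T/\Upsilon$. The upper bound is Corollary 6.2 with $\tau=\sqrt r$. For the lower bound, let $\tau_0$ be a large constant depending on $K$. We distinguish three cases.

- If $\tau\ge\sqrt r$, Theorem 6.5 gives regret $\Omega(\min\{T,\Upsilon\sqrt r\log r\})$.
- If $\tau_0\le\tau<\sqrt r$, then $T/\tau\ge\sqrt r$. Theorem 6.6, applied to the means $(0.6,0.5,\dots,0.5)$, gives regret $\Omega(T\log\tau/\tau)=\Omega(T\log r/\sqrt r)$.
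- If $\tau<\tau_0$, inequality (7) gives regret $\Omega(T)$ on the same instance.

Each of these is $\Omega(\sqrt{\Upsilon T}\log r)$. ∎

## Appendix B. Auxiliary Lemmas

The first two lemmas are variants of the counting and concentration tools of [7]. The third collects standard estimates for the Beta distribution. We include proofs for the forms we use.

**Lemma B.1 (Counting).** *On every trajectory, for every arm $i$, interval $J$, and $L\ge0$,*
$$\sum_{t\in J}\mathbb 1\{I_t=i,\ N_{i,t}\le L\}\le(L+1)\rho_J,\qquad\sum_{t\in J}\frac{\mathbb 1\{I_t=i\}}{\sqrt{N_{i,t}+1}}\le2\sqrt{\rho_J\,n_i(J)}.$$

*Proof.* Let $\Phi_t=\min\{N_{i,t},L+1\}$. The update rule gives $\mathbb 1\{I_t=i,N_{i,t}\le L\}\le\Phi_{t+1}-\gamma\Phi_t$. Summing over $J$ and using $0\le\Phi_t\le L+1$ proves the first inequality.

It follows that the $k$-th smallest value of $N_{i,t}+1$ among the pulls of arm $i$ in $J$ is at least $k/\rho_J$. Summing $\sqrt{\rho_J/k}$ over $k\le n_i(J)$ proves the second inequality. ∎

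**Lemma B.2 (Concentration).** *Suppose that $\mu_{i,s}\le a$ for all rounds $s$ with $t-W\le s<t$. For $n,\varepsilon>0$,*
$$\mathbb P\big(S_{i,t}\ge(a+\varepsilon)N_{i,t},\ N_{i,t}\ge n\big)\le e^{1-2n\varepsilon^2}.$$
*The same bound holds for the counts restricted to the rounds from a fixed $s_0$ onward, provided $\mu_{i,s}\le a$ for $s_0\le s<t$. The symmetric statements hold for lower deviations.*

*Proof.* Let $\lambda=4\varepsilon$ and $\Lambda_t=\exp(\lambda(S_{i,t}-aN_{i,t})-\lambda^2N_{i,t}/8)$. Here $\alpha\le\lambda-\lambda^2/8\le2\le\tau$ and $\beta\le0$. Hoeffding's lemma gives the hypothesis of Lemma 5.2 with $\kappa=0$. Since $\Lambda_t$ depends only on rounds before $t$, we obtain $\mathbb E\Lambda_t\le e$. For the restricted counts, (4) gives $\mathbb E\Lambda'_t\le1$.

On the event in question, the exponential is at least $e^{2n\varepsilon^2}$, so Markov's inequality applies. Exchanging successes and failures gives the lower deviations. ∎

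**Lemma B.3 (Beta Tails with Real Parameters).** *Let $S,F\ge0$, $N=S+F$, and $\theta\sim\mathrm{Beta}(S+1,F+1)$.*

*(a) If $0<x<y<1$ and $S\le xN$, then $\mathbb P(\theta>y)\le(y/x)\,e^{-Nd(x,y)}$.*

*(b) If $0\le x\le y<y+\varepsilon<1$ and $S\ge xN$, then $\mathbb P(\theta>y)\ge\frac12\varepsilon\sqrt{N+1}\,e^{-Nd(x,y+\varepsilon)}$.*

*Proof.* (a) Write $\theta=Y/(Y+Y')$, where $Y$ and $Y'$ are independent unit-scale Gamma variables with shapes $S+1$ and $F+1$. For $s=(y-x)/(y(1-y))$,
$$\mathbb P(\theta>y)\le\mathbb E\,e^{s((1-y)Y-yY')}=\Big(\frac yx\Big)^{S+1}\Big(\frac{1-y}{1-x}\Big)^{F+1}\le\frac yx\,e^{-Nd(x,y)}.$$

(b) For fixed $N$, the law of $\theta$ increases with $S$ in likelihood ratio order, so we may assume $S=xN$. The density is then proportional to $e^{-Nd(x,u)}$. The integral of this function over $[y,y+\varepsilon]$ is at least $\varepsilon e^{-Nd(x,y+\varepsilon)}$. By Pinsker's inequality, its integral over $[0,1]$ is at most $\min\{1,\sqrt{\pi/(2N)}\}\le2/\sqrt{N+1}$. ∎
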